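# Near-Optimal Differentially Private Estimation through Re-Centred Posterior Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A draw from a generalised Bayesian posterior is differentially private when its loss is bounded. Jewson, Ghalebikesabi and Holmes obtained such a loss from the $\beta$-divergence, and proposed studying other divergences and the release of several draws. We show what these extensions can and cannot achieve. For an arbitrary model and prior, $O(\log n)$ draws, each using a bounded proper scoring rule centred on the previous estimate, give an $\epsilon$-private estimate with total variation error of order $\sqrt{H/n}+H\log^2 n/(n\epsilon)$, plus approximation error. Here $e^{-H}$ is the prior mass near the truth. Up to the logarithm, no private estimator has a better worst-case rate. We then prove that no choice of loss replaces the repeated draws. In the high-privacy regime $\epsilon\le H^{-1/k}$, the best worst-case squared Hellinger risk attainable with $k$ draws is $H^{1+1/k}/(n\epsilon)$, up to logarithmic factors.

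## 1 Introduction

An analyst who fits a model to sensitive records must limit what the fit discloses about any one of them. Let $D=\{D_i\}_{i=1}^n$ consist of records $D_i=(x_i,y_i)$, let $f_\theta(y\mid x)$ be a model and let $\pi$ be a prior. Density estimation is the case without features. We use pure differential privacy (DP), with $0<\epsilon\le1$ throughout.

**Definition 1** (Differential privacy [10]). A randomised release $T$ is $\epsilon$-DP if $P(T(D)\in A)\le e^{\epsilon}P(T(D')\in A)$ for all events $A$ and all data sets $D,D'$ that differ in one record.

Posterior sampling offers a route to DP that stays within ordinary modelling practice. Given a loss $\ell$, the generalised posterior [5] is
$$
\pi^{\ell}(d\theta\mid D)\propto\pi(d\theta)\exp\Big\{-\sum_{i=1}^n\ell(D_i,\theta)\Big\}.\tag{1}
$$
Releasing one draw, known as one-posterior sampling (OPS), is private if $\ell$ is bounded [9, 21]. Jewson et al. [18] observed that the $\beta$-divergence loss is bounded whenever the model density is, and proved that the resulting draw is consistent and asymptotically normal in regular parametric models.

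This leaves open whether posterior sampling can compete with the best private estimators. Every private mechanism is an exponential mechanism for some score [19], but the score in (1) must be a sum over records. The general estimators known to be optimal use scores that are not of this form. We study the following class, which allows any divergence and any division of the privacy budget.

**Definition 2** ($k$-draw sampler). A $k$-draw sampler starts from a random seed $\theta_0$. For $j=1,\dots,k$ it draws $\theta_j$, in any standard Borel space, from the law proportional to
$$
\pi_j(d\theta)\exp\Big\{-\sum_{i=1}^n\ell_{j,i}(D_i,\theta)\Big\}.
$$
The prior $\pi_j$ and the real-valued losses $\ell_{j,i}$ may depend on the model and on $\theta_0,\dots,\theta_{j-1}$. The estimate is any function of $(\theta_0,\dots,\theta_k)$. The sampler is $\epsilon$-DP if this vector is.

**Contributions.**

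- We construct a sampler that is $\epsilon$-DP for every model and proper prior, with no bound on densities, features or parameters (Theorem 1).
- With $O(\log n)$ draws and no tuning, it attains the optimal worst-case private rate up to a factor $\log^2n$ in the privacy term. The only assumption is prior mass near the truth (Theorem 2).
- With $k$ draws it loses a factor of about $H^{1/k}$ (Theorem 3). For small $\epsilon$, every $k$-draw sampler does (Theorem 4). In particular, OPS with any loss can need about $H^2/\epsilon$ records where $H/\epsilon$ suffice.

## 2 Background and related work

**DP via one-posterior sampling.** Early guarantees require a bounded log-likelihood [21], or a convex Lipschitz one [20], and Foulds et al. [11] showed that tempering costs efficiency. The $\beta$-divergence weakens the requirement to a bounded density [18]. More recently, Hu et al. [15] removed boundedness by contaminating the data, obtaining an $(\epsilon,\delta)$ guarantee that holds with high probability over the sample. Zhou and Liu [23] bound the Rényi privacy of the unmodified posterior under tail conditions. These results do not give finite-sample private rates for general models.

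**DP via pairwise comparisons.** For a model with $N=e^H$ elements, Bun et al. [7] and Aden-Ali et al. [1] attain total variation error $O(\sqrt{H/n}+H/(n\epsilon))$. This is optimal in the worst case: the first term is needed without privacy and the second follows from packing [14]. Their methods test each candidate against every other, as does the robust posterior of Baraud [3]. Aliakbarpour et al. [2] avoid the quadratic running time, using order $\log^3N/(\alpha^2\epsilon)$ records for accuracy $\alpha$. They ask whether nearly linear time is compatible with the optimal sample size.

**Clipping and localisation.** Clipped likelihood ratios go back to Huber [16] and give optimal private tests of two simple hypotheses [8]. Husain et al. [17] use boosting within a band around a reference density for private sampling. Repeatedly shrinking a region to reduce sensitivity is established for mean estimation [6] and, with the exponential mechanism, for convex optimisation [12]. We combine these ideas. The new step is a contraction inequality for bands of densities (Lemma 2), which needs no convexity of the model and no geometry on the parameter space.

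## 3 Re-centred posterior sampling

**A bounded proper scoring rule.** All densities are conditional densities of $y$ with respect to a $\sigma$-finite measure $\mu$. Fix a positive reference function $q(y\mid x)$ and a width $K>0$. For a density $f$, put
$$
a_f=\max\{-K,\min\{K,\log(f/q)\}\},\qquad [f]=qe^{a_f}.
$$
Thus $[f]$ is $f$ clipped to the band between $e^{-K}q$ and $e^Kq$. For $z=(x,y)$ define
$$
\ell_{q,K}(z,f)=-a_f(z)+\int([f]-q)(y'\mid x)\,\mu(dy').\tag{2}
$$
As with the $\beta$-divergence loss, the integral term makes the rule proper: the expected loss is minimised at the true density.

**The sampler.** Choose $k\le n/2$, $\rho\ge2$ and $\gamma\in(0,1]$, and set
$$
K_j=\gamma\rho^{k+1-j},\qquad w_j=\frac1{250(1+K_j/\epsilon)},\qquad n_j=\Big\lfloor\frac n{2k}+\frac n{4(k+1-j)^2}\Big\rfloor .
$$
Take disjoint batches $I_1,\dots,I_k$ of sizes $n_1,\dots,n_k$. Let $q_1$ be the equal mixture of the prior predictive density $\int f_\theta\,\pi(d\theta)$ and any positive density. For $j=1,\dots,k$, draw
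$$
\theta_j\ \text{from the law proportional to}\ \ \pi(d\theta)\exp\Big\{-w_j\sum_{i\in I_j}\ell_{q_j,K_j}(D_i,f_\theta)\Big\},\tag{3}
$$
and let $q_{j+1}=[f_{\theta_j}]$, clipped using $(q_j,K_j)$. Release $\hat g=q_{k+1}/\int q_{k+1}\,d\mu$.

Early rounds use a wide band and a small learning rate. As the band narrows the sensitivity falls, so the learning rate can rise at no cost in privacy.

**Lemma 1** (Bounded loss). In every round, for every $x$ and density $f$, both $q_j(\cdot\mid x)$ and $[f](\cdot\mid x)$ have mass at most $15$, and $|\ell_{q_j,K_j}(z,f)|\le30K_j$.

**Theorem 1** (Privacy). For every model and proper prior, the sampler (3) is $\epsilon$-DP.

**Accuracy.** Suppose now that the records are i.i.d., with an unknown feature distribution and conditional density $g$. An integral with no measure shown is over the feature distribution and $\mu$. Write $\|g-f\|_1=\int|g-f|$ and $h^2(g,f)=\int(\sqrt g-\sqrt f)^2$. The letters $c,C$ denote positive universal constants.

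**Condition 1** (Prior mass). For some $r\ge0$ and $H\ge1$, the set $B=\{\theta:h(g,f_\theta)\le r\}$ has $\pi(B)\ge e^{-H}$.

The model need not contain $g$, and no entropy or testing condition is imposed.

**Theorem 2** (Near-optimal estimation). Let $n\ge20$, $\rho=2$, $k=\lceil2\log_2n\rceil$ and $\gamma=\epsilon/k^2$. For every pair $(r,H)$ satisfying Condition 1,
$$
\mathbb E\|g-\hat g\|_1\le C\Big\{r+r^2\log n+\sqrt{\frac Hn}+\frac{H\log^2n}{n\epsilon}\Big\}.
$$

**Corollary 1** (Releasing a parameter). For $n\ge40$, one further draw gives an $\epsilon$-DP parameter $\tilde\theta$ such that $f_{\tilde\theta}$ satisfies the same bound, with a larger $C$.

**Theorem 3** (A prescribed number of draws). Assume Condition 1. For any $k\le n/2$, take $\gamma=1$ and $\rho=\max\{2,(H+\log(8+n\epsilon))^{1/k}\}$. Then
$$
\mathbb E\,h^2(g,\hat g)\le Ck\rho\Big\{r^2+\frac{kH}{n\epsilon}\Big\}.
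$$

**Example 1** (Nonparametric priors). The standard theorem for posterior contraction at rate $r_n$ assumes, among other things, prior mass $e^{-O(nr_n^2)}$ on a Kullback–Leibler neighbourhood of size $r_n^2$ [13]. This implies Condition 1, and Theorem 2 gives error $O(r_n+r_n^2\log^2n/\epsilon)$. Every rate established in this way is therefore retained in total variation, without a logarithmic loss, whenever $\epsilon\ge r_n\log^2n$.

**Example 2** (Logistic regression). Take $d\le n$ features with $\mathbb E\|x\|^2\le n$, a true coefficient of norm at most $\sqrt d$, and a standard Gaussian prior. Since $h(f_\theta,f_{\theta'})\le\sqrt n\,\|\theta-\theta'\|$, Condition 1 holds with $r=1/n$ and $H=O(d\log n)$. The error is $O(\sqrt{d\log n/n}+d\log^3n/(n\epsilon))$, although the features may be unbounded and arbitrarily ill-conditioned.

**Example 3** (Hypothesis selection). Let $g$ be one of $N$ known densities and let $\pi$ be uniform. Corollary 1 gives expected error $\alpha$ from
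$$
O\Big(\frac{\log N}{\alpha^2}+\frac{\log N}{\alpha\epsilon}\log^2\frac{4\log N}{\alpha\epsilon}\Big)
$$
records. It uses $O((N+\log n)n)$ density evaluations and $O(N\log n)$ integrals of known functions. Given access to such integrals, this answers the question of [2] in the well-specified case, up to the last logarithmic factor. We do not recover their approximation factor of $3$ under misspecification.

## 4 The limits of sampling with few draws

The factor $\rho\approx H^{1/k}$ in Theorem 3 is not caused by our choice of loss or by splitting the data.

**Theorem 4** (Lower bound for all losses). Let $H$ exceed a universal constant, let $1\le k\le\log H$ and $n\ge1$, and put
$$
\Gamma=\min\Big\{\Big(\frac H{\log H}\Big)^{1/k},\ \frac1{\epsilon\log^3H}\Big\}.
$$
There is a model of at most $e^H$ distributions on a finite set for which every $\epsilon$-DP $k$-draw sampler satisfies
$$
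\max_g\mathbb E\,h^2(g,\hat g)\ge c\min\Big\{1,\frac{H\,\Gamma}{k^2n\epsilon}\Big\}.
$$

The bound also holds for $\|g-\hat g\|_1\ge h^2(g,\hat g)$. Since mass functions are bounded, it applies to the sampler of [18], with any prior and any $\beta$ that makes it $\epsilon$-DP.

Let $\mathcal R_k$ be the minimax squared Hellinger risk of $\epsilon$-DP $k$-draw samplers, maximised over density models with at most $e^H$ elements. Theorem 3 with a uniform prior and Theorem 4 give the following.

**Corollary 2** (The value of $k$ draws). In the setting of Theorem 4, if $\epsilon\le H^{-1/k}$ and $n\epsilon\le e^H$, then
$$
c\min\Big\{1,\frac{H^{1+1/k}}{n\epsilon\,k^2\log^3H}\Big\}\le\mathcal R_k\le C\min\Big\{1,\frac{k^2H^{1+1/k}}{n\epsilon}\Big\}.
$$

Thus order $\log H/\log\log H$ draws are necessary and sufficient to come within a power of $\log H$ of the packing bound $H/(n\epsilon)$, uniformly in $\epsilon$, when $n\epsilon\le e^H$.

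**Why draws must be repeated.** In the hard model, records share a prefix of unknown length less than $M$, followed by a message masked by a secret key with about $H/k$ bits. Every shorter prefix is compatible with exponentially many false keys. A posterior can favour the true key only if its log normalising constant grows by about $H/k$ when the prefix is extended by one letter. Additivity makes all such increments nonnegative on average, and privacy bounds their sum by $O(n\epsilon)$. Unless $n\epsilon\gtrsim MH/k$, a draw therefore usually reveals nothing about the message. Nesting this construction $k$ times, with $M\approx H^{1/k}$, defeats $k$ draws.

## 5 Discussion

Repeated draws from generalised posteriors nearly attain the best worst-case private rates, with no regularity conditions on the model. At high privacy, no fixed number of draws does so, whichever divergence is used.

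Several limitations remain. The lower bound matches the upper bound only for $\epsilon\le H^{-1/k}$, and the value of $k$ draws at constant $\epsilon$ is open. We do not know whether the factor $\log^2n$ in Theorem 2 can be removed. As in [18], the guarantees concern exact draws. These are straightforward for finite models once the integrals in (2) are available, but we make no claim about MCMC mixing in continuous ones. The constants are not optimised and we report no experiments.

## Appendix A Proofs for Section 3

### A.1 Notation

For given $(q,K)$, define pointwise $\psi(a)=ga-q(e^a-1)$. This is concave, and $a_g$ maximises it on $[-K,K]$. The expected loss (2) of $f$ is $-\int\psi(a_f)$, so its excess risk is
$$
R(f)=\int\{\psi(a_g)-\psi(a_f)\}\ge0 .
$$
We track the potential and the mass outside the band,
$$
\Delta_K(q)=\frac1K\int\psi(a_g),\qquad \eta_K(q)=\|g-[g]\|_1 .
$$
If the prior predictive density is infinite on a $\mu$-null set, we set it to zero there.

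### A.2 Proof of Lemma 1 and Theorem 1

We have $[f]\le f+e^{-K}q$ and $[f]\le e^Kq$. While $K_j\ge1$, the first inequality keeps all masses at most $2$, so the integral in (2) is at most $2K_j$ in absolute value. The widths below $1$ sum to less than $2$, so the second inequality keeps all later masses at most $2e^2<15$. In those rounds the integral is at most $15(e^{K_j}-1)\le26K_j$ in absolute value. Since $|a_f|\le K_j$, Lemma 1 follows.

Given the earlier draws, a record in $I_j$ affects only the conditional law of $\theta_j$. Changing it moves the exponent in (3), and hence the log normalising constant, by at most $60K_jw_j\le\epsilon/2$. The joint density of the draws changes by a factor of at most $e^\epsilon$. ∎

### A.3 Narrowing the band

**Lemma 2** (Contraction). For every density $f$ and all $K,K'>0$,
$$
\Delta_{K'}([f])\le\eta_K(q)+\frac{R(f)}{K'},\qquad\eta_K(q)\le\Delta_K(q).
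$$

*Proof.* The derivative $\psi'(a_g)=g-[g]$ is positive only where $a_g=K$ and negative only where $a_g=-K$. By concavity,
$$
\psi(a)\le\psi(a_g)+K'|g-[g]|\quad\text{for }|a|\le K+K' .
$$
The function corresponding to $\psi$ for the new reference $[f]$ is $a\mapsto\psi(a_f+a)-\psi(a_f)$. Maximising it over $|a|\le K'$ and integrating gives the first claim. The second follows from $\psi(a_g)-\psi(0)\ge a_g\psi'(a_g)=K|g-[g]|$. ∎

**Lemma 3** (The potential controls the error). For $K\le1$,
$$
\int\min\{|g-q|,(\sqrt g-\sqrt q)^2/K\}\le3\Delta_K(q).
$$
Hence $h^2(g,q)\le3\Delta_1(q)$. If $q$ has mass at most $15$, then also $\|g-q\|_1\le3\Delta_K(q)+10\sqrt{K\Delta_K(q)}$.

*Proof.* There are three cases.

- If $|\log(g/q)|\le K$, then $\psi(a_g)=g\log(g/q)-g+q\ge(\sqrt g-\sqrt q)^2$.
- If $g>e^Kq$, then $(e^K-1)/K\le(1+e^K)/2$ gives $\psi(K)/K\ge(g-q)/2$.
- If $g<e^{-K}q$, then $(1-e^{-K})/K\ge e^{-K/2}\ge(1+2e^{-K})/3$ gives $\psi(-K)/K\ge(q-g)/3$.

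The Hellinger bound uses $(\sqrt g-\sqrt q)^2\le|g-q|$. For the $L_1$ bound, apply Cauchy–Schwarz on the set where the second term is the minimum, using $\int(\sqrt g+\sqrt q)^2\le32$. ∎

### A.4 The excess risk of one draw

**Lemma 4.** Under Condition 1, conditionally on the earlier rounds, the excess risk in round $j$ satisfies
$$
\mathbb E\,R(f_{\theta_j})\le(16+8K_j)r^2+\frac{2H}{n_jw_j}.
$$

*Proof.* Drop the index on $q,K,w$. The batch $I_j$ is independent of $q$.

*Approximation.* Since $a_f$ maximises $fa-qe^a$ on $[-K,K]$,
$$
\psi(a_g)-\psi(a_f)\le(g-f)(a_g-a_f)\le|g-f|\min\{2K,|\log(g/f)|\}.
$$
Where $\sqrt{g/f}\notin[1/3,3]$, we have $|g-f|\le2(\sqrt g-\sqrt f)^2$. Elsewhere $|g-f||\log(g/f)|\le8(\sqrt g-\sqrt f)^2$. Thus
$$
R(f)\le(8+4K)h^2(g,f).\tag{4}
$$

*Variance.* Put $d=a_f-a_g$ and $\xi=\ell_{q,K}(z,f)-\ell_{q,K}(z,g)$. Then $\xi=-d(z)+\int[g](e^d-1)\,d\mu$. The sign relation in the proof of Lemma 2 gives
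$$
\mathbb E\xi=R(f)=\int|g-[g]|\,|d|+\int[g](e^d-1-d).
$$
Since $|d|\le2K$ and $e^d-1-d\ge d^2/(2+|d|)$, it follows that $\int gd^2\le(2+2K)R(f)$. At each $x$, Cauchy–Schwarz and Lemma 1 give
$$
\Big(\int[g](e^d-1)\,d\mu\Big)^2\le60\int[g](e^{d/2}-1)^2d\mu\le60\int[g](e^d-1-d)\,d\mu .
$$
Hence $\mathbb E\xi^2\le124(1+K)R(f)$. Now $|w\xi|\le1$ and $w(1+K)\le1/250$, so $e^{-t}\le1-t+t^2$ yields
$$
\mathbb Ee^{-w\xi}\le e^{-w\mathbb E\xi/2}.\tag{5}
$$

*Posterior draw.* The remaining argument is the standard information inequality [22]. Let $\Xi_\theta$ be the sum of $\xi$ over the batch with $f=f_\theta$, and let $\hat\pi$ be the posterior. By (5),
$$
\mathbb E\int\exp\{-w\Xi_\theta+n_jwR(f_\theta)/2\}\,\pi(d\theta)\le1 .
$$
The Donsker–Varadhan and Jensen inequalities then give
$$
\frac{n_jw}2\,\mathbb E\,R(f_{\theta_j})\le\mathbb E\Big[w\int\Xi_\theta\,d\hat\pi+\mathrm{KL}(\hat\pi\|\pi)\Big].
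$$
The posterior minimises the bracket. Comparing it with $\pi(\cdot\mid B)$ shows that
$$
\mathbb E\,R(f_{\theta_j})\le2\sup_{\theta\in B}R(f_\theta)+\frac{2H}{n_jw}.\tag{6}
$$
Combine this with (4). ∎

### A.5 Proofs of Theorems 2 and 3 and Corollary 1

Suppose $K_1\ge H+\log(8+n\epsilon)$, and let $\bar f=\int f_\theta\,\pi(d\theta\mid B)$. Then $e^{K_1}q_1\ge4\bar f$, and $h(g,\bar f)\le r$ by convexity of $h^2$. Since $(g-4\bar f)_+\le4(\sqrt g-\sqrt{\bar f})^2$,
$$
\eta_{K_1}(q_1)\le4r^2+e^{-K_1}\le4r^2+1/(n\epsilon).
$$
Lemmas 2 and 4 give, for every $j\le k$,
$$
\begin{aligned}
\mathbb E\Delta_{K_{j+1}}(q_{j+1})&\le\eta_{K_1}(q_1)+\sum_{l\le j}\frac{(16+8K_l)r^2+500(1+K_l/\epsilon)H/n_l}{K_{l+1}}\\
&\le C\Big\{\Big(k\rho+\frac1{K_{j+1}}\Big)r^2+\Big(\frac{k^2\rho}\epsilon+\frac1\gamma\Big)\frac Hn\Big\}.
\end{aligned}\tag{7}
$$
The second line uses $n_l\ge n/(4k)$, $n_l\ge n/(8(k+1-l)^2)$ and $K_{l+1}\ge\gamma2^{k-l}$.

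In any normed space, $\|v/\|v\|-v'\|\le2\|v-v'\|$ when $\|v'\|=1$. Applied at each $x$, this shows that normalising $q_{k+1}$ at most doubles its $L_1$ or Hellinger distance from $g$.

*Theorem 3.* The choice of $\rho$ ensures the condition on $K_1$. Use (7) with $j=k$ and Lemma 3.

*Theorem 2.* We may assume $r\le1$ and $H\le n\gamma$, since otherwise the bound is trivial. Then $K_1\ge\gamma n^2\ge nH$, so (7) applies. Let $K=K_{j+1}$ be the largest of $K_2,\dots,K_{k+1}$ not exceeding $\max\{r,\gamma\}$. Then $r/2\le K\le1$, and
$$
\bar\Delta:=\mathbb E\Delta_K(q_{j+1})\le C\Big\{kr^2+\frac{r^2}K+\frac H{n\gamma}\Big\}\le C\Big\{kr^2+r+\frac{k^2H}{n\epsilon}\Big\}.
$$
Lemma 3 gives $\mathbb E\|g-q_{j+1}\|_1\le3\bar\Delta+10\sqrt{K\bar\Delta}$.

If $j=k$, then $K=\gamma\le1/k$, so $K\bar\Delta\le C(r^2+H/n)$ and the claim follows. If $j<k$, then $K\le r$ and $\sqrt{K\bar\Delta}\le r+\bar\Delta$. The remaining widths sum to at most $2K$, so $\|q_{k+1}-q_{j+1}\|_1\le15(e^{2K}-1)\le Cr$. The claim follows again.

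*Corollary 1.* Compute $\hat g$ from half of the records. On the other half, draw $\tilde\theta$ with learning rate $\epsilon/4$ and loss $\xi(x,\theta)=\int|f_\theta-\hat g|\,d\mu\in[0,2]$. Privacy follows as in Theorem 1. Since $\xi^2\le2\xi$, inequality (5) holds. The argument for (6) and $\|g-f_\theta\|_1\le2h(g,f_\theta)$ give
$$
\mathbb E\|f_{\tilde\theta}-\hat g\|_1\le2\,\mathbb E\|g-\hat g\|_1+4r+CH/(n\epsilon).
$$
The triangle inequality completes the proof. ∎

## Appendix B Proof of Theorem 4

We write $P\phi$ for the mean of $\phi$ under $P$, and take $H$ sufficiently large throughout.

### B.1 Two reductions

**Privacy forces bounded losses.** Suppose the record space is finite, and fix a data set $D^\circ$. Let $\lambda_j(D)$ be the density of the $j$th posterior at $D$ relative to that at $D^\circ$. Privacy places each product $\lambda_1(D)\cdots\lambda_j(D)$ in $[e^{-\epsilon},e^\epsilon]$ almost surely, so $|\log\lambda_j(D)|\le2\epsilon$ almost surely.

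Replace $\pi_j$ by the posterior at $D^\circ$. Replace $\ell_{j,i}(z,\theta)$ by $-\log\lambda_j$, evaluated at $D^\circ$ with its $i$th record changed to $z$. The new loss equals $\ell_{j,i}(z,\theta)-\ell_{j,i}(D_i^\circ,\theta)$ plus a term free of $\theta$, so the sampler is unchanged. After truncation on a null set, we may assume that
$$
\pi_j\text{ is a probability measure and }|\ell_{j,i}|\le2\epsilon.\tag{8}
$$

**Dilution.** We will construct at most $e^H$ laws $P$, indexed by random secrets and an independent uniform symbol $u$. For fixed secrets, different symbols give disjoint supports. We will show that if $n\epsilon\le b$, a sampler satisfying (8) identifies $u$ with probability at most $1/2$, even if the secrets are disclosed after its draws.

This suffices. For arbitrary $n$, take the model $g=(1-\tau)\delta_*+\tau P$, where $*$ is a new point and $\tau=\min\{1,b/(4n\epsilon)\}$. With probability at least $3/4$, at most $b/\epsilon$ records differ from $*$. Conditionally on their positions these records are i.i.d. from $P$, and the others can be absorbed into the priors. For fixed secrets, distinct symbols are at squared Hellinger distance $2\tau$, so an estimate with $h^2(g,\hat g)<\tau/2$ identifies $u$. Therefore
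$$
\max_g\mathbb E\,h^2(g,\hat g)\ge3\tau/16.\tag{9}
$$

The same reasoning gives the packing bound. Take $P=\delta_u$ with $\lfloor e^H\rfloor$ symbols and $b=H/2$. Comparison with the data set $(*,\dots,*)$ bounds the success probability of any $\epsilon$-DP estimator by $e^{H/2}/\lfloor e^H\rfloor\le1/2$. This proves Theorem 4 when $\Gamma\le2100$.

From now on assume $\Gamma>2100$, so that $\epsilon\le1/(2100\log^3H)$. Put $b=c_0H\Gamma/k^2$ for a sufficiently small universal $c_0$, and assume $n\epsilon\le b$. Note that $b\le H^2$.

### B.2 The model

Let $\kappa=H/(50k)$ and $\delta=H^{-4}$. Choose a power of two $N_k\in[H^{20},2H^{20})$, and set
$$
M=\big\lfloor\tfrac12(\kappa/\log N_k)^{1/k}\big\rfloor,\qquad N_{j-1}=N_j^{2M}.
$$
Then $M\ge\Gamma/4200$, and $\log N_j\le\kappa$ for $0\le j\le k$. Let $\Omega_j$ be the field with $N_j$ elements and let $\Sigma_j=\Omega_j^2$. Identify $\Omega_{j-1}$, as a set, with the words of length $M$ over $\Sigma_j$. Let $d_j$ be the least even integer with $d_j\log N_j\ge40\kappa$, so that $d_j\log N_j\le42\kappa$.

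Each level $j=1,\dots,k$ has two secrets, and all secrets are independent:

- a prefix $\sigma_j$, with length uniform on $\{0,\dots,M-1\}$ and letters uniform on $\Sigma_j$;
- a key $s_j$, a uniform polynomial over $\Omega_j$ of degree less than $d_j$.

The random map $E_j:\Omega_j\to\Omega_{j-1}$ sends $u$ to the word formed by $\sigma_j$, then the letter $(a,u+s_j(a))$ with $a$ uniform, then uniform letters. Records are independent copies of $E_1\circ\dots\circ E_k(u)$, where $u\in\Omega_k$; call their law $P$. Given the secrets, a record determines $u$. The number of laws is at most $e^{43k\kappa+\kappa}\le e^H$.

Let $\mathcal C_j$ be the convex set of laws of $E_1\circ\dots\circ E_j(Y)$, where $Y$ has any law on $\Omega_j$. For a word $v$ over $\Sigma_j$, let $V_v$ be the law of $E_1\circ\dots\circ E_{j-1}(Y)$, with $Y$ uniform among the extensions of $v$ to length $M$. Put $U_j=V_{\sigma_j}$. We use three facts:

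1. $V_v=\operatorname{avg}_{c\in\Sigma_j}V_{vc}$, and $U_j$ does not depend on $s_j$ or on later secrets.
2. $\mathcal C_j$ is the convex hull of the laws $P_u=\operatorname{avg}_aV_{\sigma_j(a,u+s_j(a))}$, $u\in\Omega_j$.
3. $\mathcal C_j\cup\{U_j\}\subset\mathcal C_{j-1}$.

**Lemma 5** (Most keys fool a fixed test). For any $\chi:\Sigma_j\to\mathbb R$, with probability at least $1-e^{-9\kappa}$ over $s_j$,
$$
\max_u\big|\operatorname{avg}_a\chi(a,u+s_j(a))-\operatorname{avg}_c\chi(c)\big|\le\delta\|\chi\|_\infty .
$$
Consequently, for any $\phi$ on $\Omega_0$ not depending on $s_j$, with the same probability $\sup_{P'\in\mathcal C_j}|(P'-U_j)\phi|\le\delta\|\phi\|_\infty$.

*Proof.* This is the usual moment bound for limited independence [4]. Write $N=N_j$ and $d=d_j$, and assume $\|\chi\|_\infty=1$. The values $s_j(a)$ are $d$-wise independent and uniform. For fixed $u$, the $d$th moment of the deviation therefore equals its value under full independence. By symmetrisation and Khintchine's inequality, this is at most $(4d/N)^{d/2}$.

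As $4d/\delta^2\le\sqrt N$, Markov's inequality and a union bound give failure probability at most $N^{1-d/4}\le e^{-9\kappa}$. For the consequence take $\chi(c)=V_{\sigma_jc}\phi$. ∎

### B.3 Most rounds are safe

Fix a history $\theta_0,\dots,\theta_{j-1}$ and define
$$
L_\theta(z)=-\sum_i\ell_{j,i}(z,\theta),\qquad F(v)=\log\int e^{V_vL_\theta}\pi_j(d\theta),\qquad\nu_v(d\theta)=e^{V_vL_\theta-F(v)}\pi_j(d\theta).
$$
Both $|L_\theta|$ and $|F|$ are at most $2b$. Write $\nu_j=\nu_{\sigma_j}$ and $\bar L=\int L_\theta\,\nu_j(d\theta)$.

Obtain $\phi_{j,i}(z,\theta)$ from $-\ell_{j,i}(z,\theta)$ by centring first in $z$ under $U_j$ and then in $\theta$ under $\nu_j$. Then $|\phi_{j,i}|\le8\epsilon$, and the $j$th posterior is proportional to
$$
\nu_j(d\theta)\exp\Big\{\sum_i\phi_{j,i}(D_i,\theta)\Big\}.\tag{10}
$$
By Jensen's inequality the normalising constant in (10) is at least $1$, also when a record is omitted. Neither $\nu_j$ nor $\phi_{j,i}$ depends on $s_j$. Put
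$$
S_j(P',\theta)=\sum_iP'\phi_{j,i}(\cdot,\theta)=(P'-U_j)(L_\theta-\bar L).
$$
Call round $j$ *safe* if
$$
\int\big(e^{S_j(P',\theta)}-e\big)_+\nu_j(d\theta)\le e^{-\kappa}\quad\text{for all }P'\in\mathcal C_j.\tag{11}
$$
Safety depends only on the history and the secrets of levels $1,\dots,j$. The left side of (11) is convex in $P'$ and vanishes at $U_j$. It is therefore enough to check (11) at the laws $P_u$, and it then holds on the convex hull of $\mathcal C_j\cup\{U_j\}$.

**Lemma 6.** For any fixed history and secrets of earlier levels, round $j$ is unsafe with probability at most $1/(10k)+e^{-\kappa}$ over $(\sigma_j,s_j)$.

*Proof.* By Hölder's inequality, $\operatorname{avg}_cF(vc)-F(v)\ge0$ for every $v$ of length less than $M$. The mean of this increment at $v=\sigma_j$ telescopes over the length of $\sigma_j$, and so is at most $4b/M$. Thus
$$
\operatorname{avg}_cF(\sigma_jc)\le F(\sigma_j)+\kappa\tag{12}
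$$
except with probability $4b/(M\kappa)$, which is at most $1/(10k)$ for small $c_0$. Fix $\sigma=\sigma_j$ satisfying (12), and let
$$
\mathcal B=\Big\{\theta:\sup_{P'\in\mathcal C_j}|(P'-U_j)L_\theta|>2b\delta\Big\}.
$$
By Lemma 5 and Fubini's theorem, $\mathbb E_{s_j}\nu_{\sigma c}(\mathcal B)\le e^{-9\kappa}$ for each of the at most $e^{2\kappa}$ letters $c$. Markov's inequality and two more uses of Lemma 5 show that, except with probability $e^{-4\kappa}+2e^{-9\kappa}\le e^{-\kappa}$:

(i) $\nu_{\sigma c}(\mathcal B)\le e^{-3\kappa}$ for all $c$;

(ii) $\operatorname{avg}_aF(\sigma(a,u+s_j(a)))\le\operatorname{avg}_cF(\sigma c)+2b\delta$ for all $u$;

(iii) $|(P_u-U_j)\bar L|\le2b\delta$ for all $u$.

Outside $\mathcal B$ we then have $S_j(P_u,\theta)\le4b\delta\le1$, so the integrand in (11) vanishes. With $c_a=(a,u+s_j(a))$, Hölder's inequality, (i), (ii) and (12) give
$$
\log\int_{\mathcal B}e^{P_uL_\theta}d\pi_j\le\operatorname{avg}_a\{F(\sigma c_a)+\log\nu_{\sigma c_a}(\mathcal B)\}\le F(\sigma)-2\kappa+2b\delta .
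$$
By (iii), $\int_{\mathcal B}e^{S_j(P_u,\theta)}d\nu_j\le e^{-2\kappa+4b\delta}\le e^{-\kappa}$. ∎

### B.4 Safe rounds hide the message

Fix the secrets. Let $T_j(P')$ be the law of $(\theta_0,\dots,\theta_j)$ for i.i.d. records from $P'$, restricted to the event that rounds $1,\dots,j$ are safe. Write $\|\cdot\|$ for the largest absolute value that a signed measure gives to an event.

**Lemma 7.** For any $\sigma_1,s_1,\dots,s_{j-1},\sigma_j$,
$$
\mathbb E_{s_j}\sup_{P'\in\mathcal C_j}\|T_j(P')-T_j(U_j)\|\le1/H .
$$

*Proof.* Records may be reused across rounds, so we treat all $j$ rounds together. We remove one record at a time and expand in independent copies of the draws, as in the cavity method.

*Interpolation.* Fix $s_j$, a law $P'\in\mathcal C_j$ and an event $A$. Let $p(D)$ be the probability, given $D$, that $A$ occurs and all $j$ rounds are safe. With $Q_t=(1-t)U_j+tP'$,
$$
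\frac d{dt}\mathbb E_{Q_t^n}\,p=\sum_{i=1}^n\mathbb E_{D_{-i}\sim Q_t^{n-1}}\big[(P'-U_j)\,p(D_{-i},\cdot)\big].\tag{13}
$$
By fact 3 and the convexity noted after (11), that bound holds at $Q_t$ in every safe round $l\le j$.

*Removing a record.* Fix $i$ and run the sampler with record $i$ omitted from (10). Call the resulting posteriors $W_l$. Restoring the record with value $z$ multiplies the density of the draws by
$$
\prod_{l\le j}\frac{e^{\phi_{l,i}(z,\theta_l)}}{W_l\,e^{\phi_{l,i}(z,\cdot)}}.\tag{14}
$$
Let $m=\lceil4\log H\rceil$. In each round draw $m$ further independent copies $\theta_l^1,\dots,\theta_l^m$ from $W_l$. Only $\theta_l^0=\theta_l$ enters the history. Let $\omega$ collect the seed and all these draws, of which there are at most $J=k(m+1)$. Define
$$
\Lambda_\omega(z)=\prod_{l\le j}\Big[e^{\phi_{l,i}(z,\theta_l)}\sum_{a=0}^m\prod_{a'=1}^a\big(1-e^{\phi_{l,i}(z,\theta_l^{a'})}\big)\Big].
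$$
Averaging over the extra copies gives (14), with each reciprocal replaced by its geometric series truncated at order $m$. We have $|1-e^{\phi_{l,i}}|\le9\epsilon\le1/e$ and $k\epsilon\le1/2100$. The truncation error is therefore at most $Ck\epsilon\delta$, and $\|\Lambda_\omega-1\|_\infty\le Ck\epsilon$.

Call $\omega$ *revealing* if $\sup_{P''\in\mathcal C_j}|(P''-U_j)\Lambda_\omega|>\delta\|\Lambda_\omega-1\|_\infty$. The $i$th term of (13) has absolute value at most
$$
Ck\epsilon\{\delta+\Pr(\text{all rounds safe, }\omega\text{ revealing})\}.\tag{15}
$$

*Change of measure.* Let $\bar\nu$ be the law of $\omega$ when each $\theta_l^a$ is drawn from $\nu_l$ instead of $W_l$. Neither $\bar\nu$ nor the function $\Lambda_\omega$ depends on $s_j$, so Lemma 5 gives
$$
\mathbb E_{s_j}\bar\nu(\text{revealing})\le e^{-9\kappa}.\tag{16}
$$
The normalising constants in (10) are at least $1$. Given $D_{-i}$, the density of $\omega$ relative to $\bar\nu$ is thus at most $\exp\{\sum_{i'\ne i}\sum_{l,a}\phi_{l,i'}(D_{i'},\theta_l^a)\}$. By Hoeffding's lemma, its mean over $D_{-i}$ is at most
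$$
e^{32nJ^2\epsilon^2+8J\epsilon}\prod_{l,a}e^{S_l(Q_t,\theta_l^a)}\le e^{\kappa/4}\prod_{l,a}(e+\zeta_{l,a}),\qquad\zeta_{l,a}=\big(e^{S_l(Q_t,\theta_l^a)}-e\big)_+ .
$$
Here we used $\epsilon\Gamma\le1/\log^3H$, which gives $8J\epsilon\le1$ and $nJ^2\epsilon^2\le36c_0H/\log H\le1800c_0\kappa$.

The last product is at most $e^J$ plus the sum, over $(l,a)$, of $\zeta_{l,a}$ times the other factors. In a safe round, given its history, the $\zeta_{l,a}$ are independent under $\bar\nu$ and have means at most $e^{-\kappa}$. Integrating backwards from round $j$ gives
$$
\Pr(\text{all rounds safe, }\omega\text{ revealing})\le e^{\kappa/4}\{e^J\bar\nu(\text{revealing})+J4^Je^{-\kappa}\}.
$$
The right side does not depend on $P'$, $t$ or $A$. Since $J=O(\log^2H)$ and $\kappa\ge H/(50\log H)$, its mean over $s_j$ is at most $e^{-\kappa/2}$ by (16). Summing (15) over $i$ and integrating (13) over $t$ bounds the quantity in the lemma by $Ckb(\delta+e^{-\kappa/2})\le1/H$. ∎

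### B.5 Conclusion

Let $p_j$ be the total mass of $T_j(U_j)$, averaged over the secrets, and let $p_0=1$. The total mass of $T_j(U_j)$ is the mass that $T_{j-1}(U_j)$ gives to histories for which round $j$ is safe.

For $j\ge2$ we have $U_j\in\mathcal C_{j-1}$, so Lemma 7 lets us replace $T_{j-1}(U_j)$ by $T_{j-1}(U_{j-1})$ at an expected cost of $1/H$. The latter measure does not depend on $(\sigma_j,s_j)$. For $j=1$ the history is the seed, which is also independent of the secrets. Lemma 6 now gives
$$
p_j\ge p_{j-1}-\frac1H-\frac1{10k}-e^{-\kappa},
$$
and hence $p_k\ge0.85$.

The true law $P$ lies in $\mathcal C_k$, while $T_k(U_k)$ does not depend on $u$. By Lemma 7, any function of the draws and the secrets equals $u$ with probability at most
$$
\frac1{N_k}+(1-p_k)+\frac2H\le\frac12 .
$$
Inequality (9), with $b=c_0H\Gamma/k^2$, completes the proof. ∎
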